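# LATENT MATCHING: MINIMAX RATES AND INFERENCE FOR HETEROGENEOUS EFFECTS OF A HIDDEN TREATMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many treatments are recorded only through error-prone measurements. A recent forest method gives asymptotically normal estimates of the conditional average treatment effect (CATE) of such a hidden binary treatment, but it presupposes accurate nuisance estimates and its rate is not optimal. We propose *latent matching*, which estimates no latent nuisance function, and we prove a risk bound and a uniform central limit theorem for every Hölder smoothness of the nuisances. For smoothness at most one, including the Lipschitz case, we prove matching lower bounds. The minimax rate has three regimes. In the first two it equals the rate for an observed treatment. In the third, which we determine up to a logarithmic factor, hiding the treatment costs a power of the sample size, even when both measurements are strongly informative.

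## 1 INTRODUCTION

Individualized decisions depend on how a treatment effect varies with covariates. This variation is often simple even when the other features of the population are complicated. If the treatment is hidden, those features include the error rates of its measurements.

The Latent Causal Forest (LTCF) of Anonymous (n.d.) estimates the CATE from a surrogate and a proxy of the treatment. Its main result, Theorem 3.8, gives asymptotic normality under Lipschitz conditions, provided that four products of nuisance errors vanish faster than the standard error. With $d$ covariates, that standard error is larger than $n^{-1/(2d+2)}$. The theorem does not benefit from a smoother CATE, and it leaves open how well any method can do.

In this paper the nuisances are $s$-Hölder, the CATE is $\gamma$-Hölder with $\gamma\ge s$, and the unknown covariate density is bounded above and away from zero. Put $s_*=d/(4+2d/\gamma)$. For $s\le1$ we show that the minimax error at a point is $n^{-\kappa}$, up to a logarithmic factor in the last case below, where

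$$
\kappa=\begin{cases}
\dfrac1{2+d/\gamma}, & s\ge s_*,\\[2mm]
\dfrac2{2+d/\gamma+d/(2s)}, & s_*/3\le s<s_*,\\[2mm]
\dfrac5{2+d/\gamma+3d/(2s)}, & s<s_*/3.
\end{cases}\tag{1}
$$

The rate is attained by **latent matching**, a local regression of pseudo-outcomes built from small blocks of nearby units. After arbitrarily mild undersmoothing, the studentized estimator is asymptotically normal, uniformly over the model and with no condition on nuisance estimators. The upper bound and the limit theorem extend to all $s>0$.

The third regime has no counterpart when the treatment is observed. It arises from a cubic bias that matched pairs cannot remove.

### 1.1 RELATED WORK

**Misclassified binary treatment.** Identification from several measurements is classical; see Mahajan (2006), Lewbel (2007), Hu (2008) and Allman et al. (2009). Substituting kernel regressions into an identification formula is adequate when $s=\gamma$, but it does not exploit a CATE smoother than the nuisances. Zhou & Tchetgen Tchetgen (2024) derive the multiply robust score, which LTCF combines with the forests of Athey et al. (2019). We know of no earlier minimax analysis of the CATE in this model.

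**Minimax rates with an observed treatment.** Kennedy et al. (2024) found the first two exponents in (1). Hou & Li (2026) treat covariate densities that are only bounded above and below, and Liu & Neykov (2026) treat global losses.

**Bias correction and rough designs.** Higher-order corrections and close pairs appear in Robins et al. (2008). Bonhomme et al. (2026) use independent copies to estimate polynomial approximations without bias. The combination of a close pair with coarser polynomial interpolation is due to Aronow & Lopatto (2026) and Dobriban et al. (2026). Our estimator uses these ideas and adds a third matching scale.

Our lower bound borrows three devices from Aronow & Lopatto (2026): design densities correlated with the regression functions, squared partitions of unity, and comparison over connected components. It also uses the sparse-grid operator of Smolyak (1963). The new step is a cubic identity, spread over many scales, that imitates the covariance of a close pair.

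## 2 PROBLEM STATEMENT

### 2.1 SETUP

We observe $n$ independent copies of $(X,A,Z,Y)$. Here $X\in[0,1]^d$ has density $f$, and the binary variables $A$ and $Z$ are a surrogate and a proxy for the hidden treatment $A^*\in\{0,1\}$. The target is the value at a fixed point $x_0$ of

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

Let $V$ be a known function of $Y$; the default is $V=Y$. Write $e_a(x)=\Pr(A^*=a\mid X=x)$. Let $g_a,h_a,v_a,m_a$ be the means of $A,Z,V,Y$ given $A^*=a$ and $X=x$. Fix a constant $\Lambda\ge10$.

**Assumption 2.1 (Consistency and ignorability)** $Y=Y(A^*)$ and $\{Y(0),Y(1)\}\perp A^*\mid X$.

**Assumption 2.2 (Overlap and design)** $e_0,e_1\ge1/\Lambda$ and $1/\Lambda\le f\le\Lambda$.

Thus $\tau=m_1-m_0$. Distances are in the maximum norm. The $s$-Hölder norm is the largest of the suprema of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest such derivatives. Constants in $\lesssim$ and $\asymp$ depend only on $(d,s,\gamma,\Lambda)$, and $n$ is large.

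### 2.2 CAUSAL EFFECTS WITH OBSERVED TREATMENT

With $\bar s=\min(s,1)$, define

$$
\kappa_1=\frac1{2+d/\gamma},\qquad
\kappa_2=\frac{1+s/\bar s}{2+d/\gamma+d/(2\bar s)},\qquad
\kappa_3=\frac{1+4s/\bar s}{2+d/\gamma+3d/(2\bar s)},
$$

and $\kappa=\min(\kappa_1,\kappa_2,\kappa_3)$. The number $\kappa_2$ is a weighted average of $\kappa_1$ and $2s/d$, and $\kappa_3$ is a weighted average of $\kappa_2$ and $3s/d$. Hence

$$
\kappa_2<\kappa_1\iff s<s_*,\qquad
\kappa_3<\kappa_2\iff d(2-s/\bar s)>6s(2+d/\gamma).\tag{2}
$$

Also $\kappa_2<4s/d$. For $s\le1$ this definition of $\kappa$ agrees with (1).

Suppose that $A^*$ is observed, $e_1$ and $m_0$ lie in $s$-Hölder balls, $\tau$ lies in a $\gamma$-Hölder ball, Assumption 2.2 holds, and $\mathbb E[Y^2\mid X,A^*]$ is bounded. Hou & Li (2026, Theorems 3.1 and 3.2) show that the minimax absolute error at a point is of order $n^{-\kappa_1}$ if $s\ge s_*$. If $s<s_*$, it lies between $c_\omega n^{-\kappa_2-\omega}$ and $Cn^{-\kappa_2}$ for every $\omega>0$. We use this result only for comparison and in Corollary 3.8.

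## 3 CATE ESTIMATION WITH LATENT MATCHING

### 3.1 IDENTIFICATION WITH A HIDDEN TREATMENT

**Assumption 3.1 (Conditional independence)** Given $(A^*,X)$, the variables $A$, $Z$ and $Y$ are mutually independent.

**Assumption 3.2 (Relevance and surrogate)** Each of $g_1-g_0$, $|h_1-h_0|$ and $|v_1-v_0|$ is at least $1/\Lambda$.

**Assumption 3.3 (Smoothness)** The functions $e_a,g_a,h_a,v_a,m_a$ have $s$-Hölder norm at most $\Lambda$, and $\tau$ has $\gamma$-Hölder norm at most $\Lambda$, where $0<s\le\gamma$. Moreover $\mathbb E[Y^2+V^2\mid X]\le\Lambda$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–3.3. Let $\mathcal P_4$ be the subclass with $\mathbb E[Y^4+V^4\mid X]\le\Lambda$ and $\operatorname{Var}(Y\mid A^*=1,X)\ge1/\Lambda$. Our upper bounds use these conditions only near $x_0$.

For binary $Y$, Assumption 3.2 is a quantitative form of the relevance condition and the first surrogate condition of LTCF. For other outcomes we require that a known function $V$ detect the dependence of $Y$ on $A^*$. When $V\ne Y$, this permits $\tau(x_0)=0$.

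Put $W=(1,A,Z,AZ)\otimes(1,V,Y)\in\mathbb R^{12}$ and $p(x)=\mathbb E[W\mid X=x]$. Write $c_{AZ}$, $c_{AZV}$ and so on for joint central moments given $X=x$. Those used below are polynomials in $p(x)$. The next lemma is a version of the classical two-class moment formula.

**Lemma 3.4 (Identification)** *On $\mathcal P$,*

$$
\tau(x)=\Theta(p(x)):=\frac{c_{AY}}{|c_{AV}|}\left\{\frac{c_{AZV}^2}{c_{AZ}^2}+\frac{4c_{AV}c_{ZV}}{c_{AZ}}\right\}^{1/2}.
$$

*The possible values of $p(x)$ lie in a compact set $\mathcal K$ near which $\Theta$ is smooth.*

The proof is in Appendix A. We multiply $\Theta$ by a cutoff equal to one near $\mathcal K$. It is then smooth and compactly supported on the space of vectors with first coordinate one.

### 3.2 ESTIMATING CATE BY MATCHING

Choose $H,t_1,t_2\in(0,1]$ and let $K=\max(3,\lceil\gamma/\bar s\rceil)$. The *window* is a cube of side $H$ in $[0,1]^d$ containing $x_0$. Divide it into $\lceil Hn^{1/d}\rceil^d$ equal *cells* of side $\ell$.

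Draw disjoint folds $0,\dots,K+3$ from the sample, with independent Poisson sizes of mean $n/(2K+8)$. If the sizes sum to more than $n$, return zero. This event has exponentially small probability and is ignored below.

**Step 1 (pilot).** Let $\hat p$ be the average of $W$ over the units of fold 0 in the window, or a fixed point of $\mathcal K$ if there are none. Let $F$ be the Taylor polynomial of degree $K$ of $\Theta$ at $\hat p$. Let $T$ be the symmetric $K$-linear form with $T(p,\dots,p)=F(p)$ for all $p$ with first coordinate one.

**Step 2 (blocks).** Fix disjoint boxes in the unit cube such that interpolation by polynomials of degree less than $s$, at one point from each box, is unique and uniformly bounded. Small boxes around a unisolvent set suffice. Rescale them to each cell. Call a cell *complete* if both of the following hold.

- It contains units $1,2,3$, from folds $1,2,3$ respectively, with $|X_1-X_2|\le t_1\ell$ and $|X_1-X_3|\le t_2\ell$.
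- Each of its boxes contains a unit from each of the folds $4,\dots,K+3$.

In a complete cell take the first such triple. For $1\le k\le K$, let $\Pi_k(\cdot)$ be the polynomial interpolating $W$ at the first unit of fold $k+3$ in each box. When $s\le1$, $\Pi_k$ is just the vector $W$ of one unit.

**Step 3 (pseudo-outcomes).** In each complete cell $C$, set

$$
\Psi^{(1)}=\sum_{j=0}^3\binom Kj\,T\big(W_1-\Pi_1(X_1),\dots,W_j-\Pi_j(X_j),\ \Pi_{j+1}(X_1),\dots,\Pi_K(X_1)\big).\tag{3}
$$

Define $\Psi^{(2)}$ by exchanging $(X_1,W_1)$ and $(X_2,W_2)$. Put $\Psi_C=(\Psi^{(1)}+\Psi^{(2)})/2$.

**Step 4 (regression).** Let $\mathbf b(x)$ list the monomials of degree less than $\gamma$ in $(x-x_0)/H$. Regress $\Psi_C$ on $\mathbf b_C=\{\mathbf b(X_1)+\mathbf b(X_2)\}/2$ by least squares, and write the intercept as $\sum_C\alpha_C\Psi_C$. The estimator $\hat\tau$ is this intercept truncated to $[-2\Lambda,2\Lambda]$, or zero if the regression is singular. Set

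$$\hat\sigma^2=\sum_C\alpha_C^2(\Psi_C-\hat\tau)^2.$$

### 3.3 THEORETICAL ANALYSIS

Let $\rho=n^{-s/d}$ and define

$$
M=nH^dt_1^dt_2^d,\qquad B=H^\gamma+\rho^2t_1^{2\bar s}+\rho^3t_2^{\bar s}+\rho^4.
$$

Here $M$ is the order of the number of complete cells, and $B$ bounds the bias. The close pair reduces the quadratic term, and the third unit reduces the cubic term. We assume that $H\to0$ and $M\to\infty$.

Let $\mathcal G$ be generated by fold 0, the covariates of folds 1–3, and the box counts of the other folds.

**Lemma 3.5** *Given $\mathcal G$, the $\Psi_C$ are independent with bounded second moments. There is a $\mathcal G$-measurable $U\ge0$ with $\mathbb EU\lesssim1/M$ such that, in every complete cell,*

$$\big|\mathbb E[\Psi_C\mid\mathcal G]-\{\tau(X_1)+\tau(X_2)\}/2\big|\lesssim B+U.$$

*On $\mathcal P_4$ the conditional fourth moments are bounded. With probability tending to one uniformly on $\mathcal P_4$, all the conditional variances exceed a positive constant.*

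The proof is in Appendix B. For a target bias $r$, choose

$$
H=r^{1/\gamma},\qquad t_1=\min\{1,(r/\rho^2)^{1/(2\bar s)}\},\qquad t_2=\min\{1,(r/\rho^3)^{1/\bar s}\}.\tag{4}
$$

**Theorem 3.6 (Rate and asymptotic normality)** *Let $0<s\le\gamma$.*

*(i) We have $\sup_{\mathcal P}\mathbb E|\hat\tau-\tau(x_0)|\lesssim B+M^{-1/2}$. With $r=n^{-\kappa}$ in (4), this is $O(n^{-\kappa})$.*

*(ii) If $B\sqrt M\to0$, then uniformly over $\mathcal P_4$,*

$$\{\hat\tau-\tau(x_0)\}/\hat\sigma\to N(0,1),$$

*and $\hat\sigma\asymp M^{-1/2}$ with probability tending to one. This applies to $r=n^{-\kappa}/a_n$ for any $a_n\to\infty$ with $a_n=n^{o(1)}$. In that case $M^{-1/2}\le a_n^{C}n^{-\kappa}$ for a constant $C$.*

The proof is in Appendix C. For the converse, let

$$\mathcal R_n=\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau(x_0)|,$$

where the infimum is over all estimators.

**Theorem 3.7 (Lower bound)** *Let $V=Y$ and $s\le1$. Then*

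$$
\mathcal R_n\gtrsim\begin{cases}n^{-\kappa},&s\ge s_*/3,\\ n^{-\kappa}(\log n)^{-20},&s<s_*/3.\end{cases}
$$

*These bounds already hold over the laws in $\mathcal P_4$ with binary $Y$.*

The proof is in Appendix D. When $s\le 1$ and $s<s_*/3$, we have $\kappa=\kappa_3<\kappa_2$. The hidden-treatment problem is then polynomially harder than the problem of Section 2.2.

**Corollary 3.8** *Let $V=Y$ and $s>1$, with $x_0$ interior and $\Lambda$ sufficiently large. If $d(2-s)\le6s(2+d/\gamma)$, and in particular if $s\ge2$ or $d\le12$, then $\mathcal R_n=n^{-\kappa+o(1)}$.*

*Proof.* By (2), $\kappa=\min(\kappa_1,\kappa_2)$. Take an observed-treatment class from Section 2.2 with $|\tau|\le L_\tau$. Set $A=Z=A^*$ and add $(L_\tau+1)A^*$ to $Y$. This embeds the class in $\mathcal P$ and shifts the target by a known constant. The lower bound of Hou & Li (2026) therefore applies, and Theorem 3.6 gives the upper bound. ∎

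## 4 NUMERICAL COMPARISON OF RATES

Table 1 evaluates the exponents; larger is better. The LTCF entries are the ceiling $1/(2d+2)$. This follows from equation (6) of that paper, because its splitting probability is at most $1/d$ and its balance fraction is at most $1/2$. The product-rate column is $\min\{\kappa_1,2s/(2s+d)\}$. It is what a product-of-errors bound gives with optimal smoothing and nuisance estimates converging at the regression rate $n^{-s/(2s+d)}$.

**Table 1:** Exponents of $1/n$.

| $(d,s,\gamma)$ | LTCF theorem | Product rate | Latent matching (minimax) | Observed treatment |
|---|---|---|---|---|
| $(2,1,1)$ | $<1/6$ | $1/4$ | $1/4$ | $1/4$ |
| $(8,1,4)$ | $<1/18$ | $1/5$ | $1/4$ | $1/4$ |
| $(8,1/2,4)$ | not covered | $1/9$ | $1/6$ | $1/6$ |
| $(8,1/4,4)$ | not covered | $1/17$ | $5/52$ | $1/10$ |

## 5 DISCUSSION

Normal inference on the CATE of a hidden treatment is possible at every level of nuisance smoothness. For $s\le1$, hiding the treatment changes the minimax exponent exactly when $s<s_*/3$.

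Several questions remain. We have not determined the logarithmic factor in the third regime. When $1<s<2$ and $d(2-s)>6s(2+d/\gamma)$, we prove the upper bound $n^{-\kappa_3}$ but no matching lower bound. The estimator uses $s$, $\gamma$ and $\Lambda$, and it discards observations, so we claim neither adaptivity nor efficiency of its variance. Finally, our results are not uniform as $v_1-v_0$ approaches zero.

## REFERENCES

- E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.
- Anonymous. Latent causal forest: Estimating heterogeneous treatment effects under a hidden treatment. Manuscript under review, n.d.
- P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- S. Athey, J. Tibshirani, and S. Wager. Generalized random forests. *Annals of Statistics*, 47, 2019.
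- S. Bonhomme, K. Jochmans, W. Newey, and M. Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.
- E. Dobriban, R. Mukherjee, J. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
- Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.
- Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144, 2008.
- E. Kennedy, S. Balakrishnan, J. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 2024.
- A. Lewbel. Estimation of average treatment effects with misclassification. *Econometrica*, 75, 2007.
- S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
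- A. Mahajan. Identification and estimation of regression models with misclassification. *Econometrica*, 74, 2006.
- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148, 1963.
- Y. Zhou and E. Tchetgen Tchetgen. Causal inference with a hidden treatment. arXiv:2405.09080, 2024; revised 2026.

## A PROOF OF LEMMA 3.4

Fix $X=x$. Consider variables that are independent given $A^*$ and whose class means differ by $u_1,u_2,u_3$. The first two have covariance $e_0e_1u_1u_2$. The joint third central moment is $e_0e_1(e_0-e_1)u_1u_2u_3$.

The expression in braces is therefore

$$(v_1-v_0)^2\{(e_0-e_1)^2+4e_0e_1\}=(v_1-v_0)^2.$$

Since $g_1>g_0$, we have $c_{AY}/|c_{AV}|=\tau/|v_1-v_0|$, and the formula follows. Finally,

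$$p=\sum_a e_a\,(1,g_a,h_a,g_ah_a)\otimes(1,v_a,m_a).\tag{5}$$

The parameters range over a compact set on which the denominators and the expression in braces stay away from zero. Let $\mathcal K$ be its image. ∎

## B PROOF OF LEMMA 3.5

**Moments.** Since $\Theta$ has compact support, $F$ and $T$ have bounded coefficients. Different cells use different units, so the $\Psi_C$ are independent given $\mathcal G$. Each term of (3) is multilinear in conditionally independent vectors. This gives both moment bounds.

**Pilot error.** Let $\bar p$ be the mean of $W$ given that $X$ is in the window, and put $U=|\hat p-\bar p|^2$. Then $\mathbb EU\lesssim1/(nH^d)\le1/M$. By (5), $p$ is $s$-Hölder, so $|p(x)-\bar p|\lesssim H^{\bar s}$ on the window. Hence

$$|F(p(x))-\tau(x)|\lesssim\min\{1,|p(x)-\hat p|^{K+1}\}\lesssim H^\gamma+U.\tag{6}$$

**Interpolation error.** Fix a complete cell, and note that $\ell^s\asymp\rho$. Given $\mathcal G$, the $\Pi_k$ are identically distributed, with a polynomial mean $\pi$. Put $\Delta=p-\pi$. For $x,x'$ in the cell with $|x-x'|\le t\ell$,

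$$|\Delta(x)|\lesssim\rho,\qquad|\Delta(x)-\Delta(x')|\lesssim\rho t^{\bar s},\qquad|\pi(x)-\pi(x')|\lesssim t.\tag{7}$$

To see this, let $P$ be the Taylor polynomial of $p$ of degree $\lceil s\rceil-1$ at the centre of the cell. The first two bounds hold for $p-P$. The polynomial $\pi-P$ is an average of interpolants of $p-P$. It is thus $O(\rho)$ on the cell, with gradient $O(\rho/\ell)$. The last bound holds because $\pi$ is a bounded polynomial on the cell.

**Bias.** Write $\Delta_i=\Delta(X_i)$ and $\pi_i=\pi(X_i)$, and let powers denote repeated arguments. Then

$$
\mathbb E[\Psi^{(1)}\mid\mathcal G]=\sum_{j=0}^3\binom KjT(\Delta_1,\dots,\Delta_j,\pi_1^{K-j}),\qquad
F(p(X_1))=\sum_{j=0}^K\binom KjT(\Delta_1^j,\pi_1^{K-j}).
$$

The terms with $j\le1$ agree. Those with $j=3$ differ by $O(\rho^3(t_1^{\bar s}+t_2^{\bar s}))$, and those with $j\ge4$ are $O(\rho^4)$. The same holds for $\Psi^{(2)}$ and $F(p(X_2))$. The two discrepancies with $j=2$ sum to

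$$\binom K2\big\{T(\Delta_1,\Delta_2-\Delta_1,\pi_1^{K-2})-T(\Delta_2,\Delta_2-\Delta_1,\pi_2^{K-2})\big\}.$$

By (7), this is $O(\rho^2t_1^{2\bar s})$. Since $2\rho^3t_1^{\bar s}\le\rho^2t_1^{2\bar s}+\rho^4$, combining these bounds with (6) proves the bias claim.

**Variance.** The function $\mathbb E[\Psi_C\mid\mathcal G,W_1]$ is affine in $W_1$, with gradient

$$\tfrac12\nabla F(\pi_1)+O(\rho)=\tfrac12\nabla\Theta(p(X_1))+O(\rho+H^{\bar s}+\sqrt U).$$

It therefore suffices to bound $\operatorname{Var}(\nabla\Theta(p(x))\cdot W\mid X=x)$ from below.

Condition on $X=x$ and let $S=A^*(Y-m_1)$, which has mean zero. By (5), $\mathbb E[WS]$ is the derivative of $p$ when $(v_1,m_1)$ moves in the direction

$$\big(\operatorname{Cov}(V,Y\mid A^*=1),\ \operatorname{Var}(Y\mid A^*=1)\big).$$

Differentiating the identity $\Theta(p)=m_1-m_0$ gives $\nabla\Theta\cdot\mathbb E[WS]=\operatorname{Var}(Y\mid A^*=1)$. Also $\mathbb ES^2\le\operatorname{Var}(Y\mid A^*=1)$. The Cauchy–Schwarz inequality now yields $\operatorname{Var}(\nabla\Theta\cdot W)\ge1/\Lambda$. ∎

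## C PROOF OF THEOREM 3.6

**Weights.** Poisson sampling makes the cells independent. Each is complete with probability of order $t_1^dt_2^d$. The upper bound follows by counting triples. For the lower bound, the boxes are filled and fold 1 has a point in the cell with probability bounded below. Given that point, folds 2 and 3 independently supply neighbours with probabilities of order $t_1^d$ and $t_2^d$.

Let $G=\sum_C\mathbf b_C\mathbf b_C^\top$. Each $\mathbf b_C$ is within $O(\ell/H)=o(1)$ of the value of $\mathbf b$ at the cell centre. A Riemann sum gives $\mathbb EG\succeq cMI$. Every entry of $G$, including the number of complete cells, has mean and variance $O(M)$.

By Chebyshev's inequality, outside a $\mathcal G$-measurable event of probability $O(1/M)$, we have $G\succeq cMI/2$ and there are $O(M)$ complete cells. Then, using $\sum_C\alpha_C=1$,

$$\max_C|\alpha_C|\lesssim1/M,\qquad\sum_C|\alpha_C|\lesssim1,\qquad\sum_C\alpha_C^2\asymp1/M.\tag{8}$$

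**Part (i).** Put $\mu_C=\mathbb E[\Psi_C\mid\mathcal G]$. Least squares reproduces the Taylor polynomial of $\tau$ at $x_0$. Lemma 3.5 and (8) thus give

$$\Big|\sum_C\alpha_C\mu_C-\tau(x_0)\Big|\lesssim B+U,\qquad
\sigma_n^2:=\sum_C\alpha_C^2\operatorname{Var}(\Psi_C\mid\mathcal G)\lesssim1/M.$$

Truncation bounds the loss on the exceptional event, so the risk is $O(B+M^{-1/2})$.

Under (4), $B\lesssim r$ whenever $r\ge\rho^4$. This holds for both choices of $r$ in the theorem, since $\kappa<4s/d$. As $t_2<1$ implies $t_1<1$,

$$Mr^2=\min\big\{nr^{2+d/\gamma},\ n^{1+s/\bar s}r^{2+d/\gamma+d/(2\bar s)},\ n^{1+4s/\bar s}r^{2+d/\gamma+3d/(2\bar s)}\big\}.\tag{9}$$

This equals one at $r=n^{-\kappa}$.

**Part (ii).** By Lemma 3.5, $\sigma_n^2\asymp1/M$ with probability tending to one. The conditional Berry–Esseen bound for $\sum_C\alpha_C(\Psi_C-\mu_C)/\sigma_n$ is $O(M^{-1/2})$, and $(B+U)\sqrt M\to0$ in probability.

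The sum $\sum_C\alpha_C^2(\Psi_C-\mu_C)^2$ has conditional mean $\sigma_n^2$ and variance $O(M^{-3})$. Moreover $\max_C|\mu_C-\hat\tau|\to0$ in probability. Hence $\hat\sigma/\sigma_n\to1$. Truncation is inactive with probability tending to one, and all these bounds are uniform on $\mathcal P_4$.

For $r=n^{-\kappa}/a_n$, equation (9) gives $a_n^{-2C}n^{2\kappa}\le M\le n^{2\kappa}$. Thus $B\sqrt M\lesssim1/a_n$. ∎

## D PROOF OF THEOREM 3.7

### D.1 A SUBMODEL AND A COMPARISON PRINCIPLE

Let $Y$ be binary. For $(c,\theta,\tau)$ near $(c_0,\theta_0,\tau_0)=(3/64,1/4,1/2)$, set

$$e_1=\frac{1-\theta/\tau}2,\qquad g_1-g_0=m_1-m_0=\tau,\qquad h_1-h_0=\frac{4c\tau}{\tau^2-\theta^2}.$$

Choose $g_0,h_0,m_0$ so that $A,Z,Y$ all have mean $1/2$. At the base point $e_1=1/4$, and the class means are $3/8$ and $7/8$. Perturbations that are small in $s$-Hölder norm for $(c,\theta)$, and in $\gamma$-Hölder norm for $\tau$, therefore stay in $\mathcal P_4$.

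By Appendix A,

$$c_{AZ}=c_{ZY}=c,\qquad c_{AZY}=c\theta,\qquad c_{AY}=(\tau^2-\theta^2)/4.$$

So the eight probabilities of $(A,Z,Y)$ are fixed affine functions of $(c,c\theta,\tau^2-\theta^2)$, and they are bounded below.

We allow an unnormalized density $f$ with $|f-1|\le1/4$. Draw $4n$ uniform points. Keep each point $x$ with probability $f(x)/2$, and generate $(A,Z,Y)$ for the kept points. These form a sample with covariate density $f/\int f$, of size at least $n$ with probability tending to one. It suffices to prove the testing bound when all $4n$ positions are revealed, each with one of nine marks.

We compare two priors, each with a deterministic $\tau$. Suppose that points more than $\ell_0$ apart depend on disjoint sets of independent latent variables. Join the points at distance at most $\ell_0$. Given the positions, the marks in different components are independent. For a component with $k$ points, expanding the product of mark probabilities gives

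$$\text{squared Hellinger distance}\le C^k\,(\text{largest moment discrepancy})^2.\tag{10}$$

The moments here are prior expectations of products over subsets of the component, with each factor one of

$$f,\qquad fc,\qquad fc\theta,\qquad f(\tau^2-\theta^2).$$

Squared Hellinger distance is subadditive over components. Suppose its expected sum is below a small constant, after excluding position events of vanishing probability. Le Cam's testing inequality then bounds $\mathcal R_n$ below by a constant times the difference in $\tau(x_0)$.

We also need a counting bound. If $n\ell_0^d\to0$, then for any fixed $C$ and any pattern of $j\le5$ points,

$$\mathbb E\sum_{\text{components containing the pattern}}C^{\,\text{size}}\lesssim\mathbb E\,\#\{\text{copies of the pattern}\}.\tag{11}$$

Indeed, a component of size $k$ has a spanning forest rooted at the pattern. There are at most $(4n)^{k-j}/(k-j)!$ choices of the other points, and $jk^{k-j-1}$ forests. Each edge contributes a factor of at most $(2\ell_0)^d$. The sum over $k$ is bounded by a convergent geometric series.

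Given $r$, put $H=r^{1/\gamma}$ and $\delta=r^{1/(2s)}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Let $\beta(x)=\chi((x-x_0)/H)$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{i\in\mathbb Z^d}\psi(\cdot-i)^2=1$. Put

$$\psi_i(x)=\psi(x/\delta-i),\qquad R(x,x')=\sum_i\psi_i(x)\psi_i(x').$$

Call two points *close* if their distance is at most $2\delta$. Otherwise $R=0$. Every symbol $\pm$ below denotes a new independent fair sign.

### D.2 THE FIRST TWO REGIMES

Take $f=1$ and $c=c_0$, with the base point as the null. Let $\epsilon$ be a small constant. Under the alternative, $\tau^2=1/4+\epsilon r\beta^2$, so the separation is of order $r$.

If $s\ge s_*$, take $r=n^{-\kappa_1}$ and $\theta=\theta_0$. The squared Hellinger distance is $O(nH^d\epsilon^2r^2)=O(\epsilon^2)$.

If $s<s_*$, take $r=n^{-\kappa_2}$. Then $n\delta^d\to0$ and $\delta\le H$. Under the alternative let

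$$\theta=\theta_0+\sqrt{\epsilon r}\,\beta\sum_i\pm\psi_i,$$

a perturbation of Hölder norm $O(\sqrt\epsilon)$. The one-point moments match exactly. The other discrepancies are $O(C^k\epsilon r)$, because terms linear in the signs have mean zero. By (10) and (11) with $\ell_0=2\delta$, the Hellinger sum is $O(nH^d\cdot n\delta^d\cdot\epsilon^2r^2)=O(\epsilon^2)$.

### D.3 THE THIRD REGIME

The alternative in D.2 is detected through the covariance of close pairs. We now imitate that covariance under the null, by letting the frequency of close pairs depend on coarser oscillations of $(c,\theta)$.

**Step 1: scales.** Let $s<s_*/3$ and $r=n^{-\kappa_3}$. In this subsection set

$$\ell=(n\log n)^{-1/d},\quad\rho=\ell^s,\quad\epsilon=(\log n)^{-4},\quad w=\epsilon^3r,\quad\delta_j=8^{-j}\ell.$$

Since $3s/d<\kappa_3<4s/d$, both $r/\rho^3$ and $\rho^4/r$ are polynomially small. Also $\ell\le H$, because $\kappa_3<\kappa_1$.

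Let $L$ be the largest integer with

$$\rho^38^{-s(3L+6)}\ge r,\tag{12}$$

and let $J=3L+3$. Then $L\asymp\log n$. Moreover $\delta_J^s\ge r/\rho^2$, so $\delta/\delta_J\to0$.

**Step 2: fields shared by the priors.** A *patch* of level $j\in\{1,\dots,J\}$ is a function $\varphi(x)=\chi(x/\delta_j-y)^2$ with $y\in\mathbb Z^d$. Put $\rho_\varphi=\epsilon\delta_j^s$.

Give each patch independent uniform variables $\lambda_\varphi^1,\lambda_\varphi^2,\lambda_\varphi^3$ on $[0,1]$ and a field $\zeta_\varphi=\sum_i\omega_{\varphi,i}\psi_i$. All variables $\omega$ are independent copies of a bounded variable whose first $Q$ moments are those of $N(0,1)$. Gaussian quadrature provides such a variable, and $Q$ is a large constant. Define

$$c=c_0\exp\sum_\varphi\rho_\varphi\lambda_\varphi^1\varphi,\qquad
\bar\theta=\theta_0\exp\sum_\varphi\Big\{\rho_\varphi\lambda_\varphi^2\varphi+(w\lambda_\varphi^3\varphi)^{1/2}\zeta_\varphi-\tfrac12w\lambda_\varphi^3\varphi\Big\}.$$

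Patches of one level have bounded overlap, so each level contributes $O(\epsilon)$ to the $s$-Hölder norms of the exponents. The total is $O(\epsilon L)=o(1)$. Also $|\bar\theta-\theta_0|\lesssim\rho$.

A *configuration* consists of $k\le\log n$ points $x_m$, each with a type

$$(a_m,b_m)\in\{(0,0),(1,0),(1,1),(0,2)\}.$$

The type records the powers of $c$ and $\theta$ in a moment. Put $a(\varphi)=\sum_ma_m\varphi(x_m)$, $b(\varphi)=\sum_mb_m\varphi(x_m)$ and

$$q(\varphi)=\sum_m\binom{b_m}2\varphi(x_m)+\sum_{m<m'}b_mb_{m'}\sqrt{\varphi(x_m)\varphi(x_{m'})}\,R(x_m,x_{m'}).$$

Let $z$ be the vector with entries $(\rho_\varphi a(\varphi),\ \rho_\varphi b(\varphi),\ wq(\varphi))$ for all patches.

Write $\doteq$ for equality up to $O(n^{-N})$, uniformly over configurations, where $N$ can be made as large as desired by increasing $Q$. Then

$$\mathbb E\Big[\prod_m\{c(x_m)/c_0\}^{a_m}\{\bar\theta(x_m)/\theta_0\}^{b_m}\ \Big|\ \lambda\Big]\doteq e^{z\cdot\lambda}.\tag{13}$$

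For Gaussian $\omega$ this would be exact. Only $O(\log^2n)$ variables $\omega$ occur, each with a polynomially small coefficient, so moment matching gives (13). Likewise $z$ has $O(\log^2n)$ nonzero entries, all polynomially small.

**Step 3: a cubic identity.** Fix $i$, and let $\varphi_j$ be a level-$j$ patch with centre nearest to $\delta i$. It equals one within $\delta_j/2$ of $\delta i$ and vanishes beyond $5\delta_j/2$. Therefore $\varphi_j=1$ on the support of $\psi_i$, and $\varphi_j\varphi_{j'}=\varphi_{j\vee j'}$ for $j\ne j'$. Put

$$S_j=a(\varphi_j)+2b(\varphi_j),\quad S_j'=a(\varphi_j)+8b(\varphi_j),\quad S_j''=a(\varphi_j)+26b(\varphi_j)+12q(\varphi_j).$$

For $l\in\{0,\dots,L\}^3$, let $(j_1,j_2,j_3)=(3l_1+1,\,3l_2+2,\,3l_3+3)$. These three levels are distinct. Define

$$\Phi(l)=S_{j_1}S_{j_2}S_{j_3}-S'_{j_1\vee j_2}S_{j_3}-S'_{j_1\vee j_3}S_{j_2}-S'_{j_2\vee j_3}S_{j_1}+2S''_{j_1\vee j_2\vee j_3}.$$

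Smolyak's operator is

$$\mathcal S\Phi=\sum_{l_1+l_2+l_3\le L}\nabla_1\nabla_2\nabla_3\Phi(l),$$

where the $\nabla$'s are backward differences and a function is zero when an argument is $-1$. Suppose each $F_\iota$ is constant from $L_\iota$ onward and $L_1+L_2+L_3\le L$. Telescoping gives

$$\mathcal S(F_1\otimes F_2\otimes F_3)=F_1(L_1)F_2(L_2)F_3(L_3).\tag{14}$$

Set $D_i(z)=(\epsilon w/24)\,\mathcal S\Phi$. This is a polynomial of degree three in $z$ whose coefficients do not depend on the configuration. By (12), $w\le\rho_{\varphi_{j_1}}\rho_{\varphi_{j_2}}\rho_{\varphi_{j_3}}$ whenever $l_1+l_2+l_3\le L$. Hence $w\Phi(l)$ has bounded coefficients in $z$. The absolute coefficients of $D_i$ thus sum to $O(\epsilon L^3)=o(1)$. For every configuration we also have

$$|D_i(z)|\lesssim\epsilon wL^3k^3\lesssim wk^3.\tag{15}$$

Now suppose that $\{x_1,x_2\}$ is the only close pair. Give these two points depth zero. For $m\ge3$, let the *depth* of $x_m$ be the least integer $l\ge0$ with $|x_m-x_1|>\delta_{3l}$. Call the configuration *good* if any three distinct points have total depth at most $L$.

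**Lemma D.1** *If the configuration is good and $\psi_i(x_1)\psi_i(x_2)\ne0$, then*

$$D_i(z)=D:=\epsilon w\,b_1b_2R(x_1,x_2).$$

*Proof.* For each of the four types, the number $u=a+2b$ satisfies

$$u^2=a+8b,\qquad u^3=a+26b+12\binom b2.$$

Consequently

$$S_j=\sum_mu_m\varphi_j(x_m),\qquad S_j'=\sum_mu_m^2\varphi_j(x_m),\qquad S_j''=\sum_mu_m^3\varphi_j(x_m)+12b_1b_2R(x_1,x_2).$$

Inclusion–exclusion and the product rule for the patches give

$$\Phi(l)=24\,b_1b_2R(x_1,x_2)+\sum_{m_1,m_2,m_3\text{ distinct}}\ \prod_{\iota=1}^3u_{m_\iota}\varphi_{3l_\iota+\iota}(x_{m_\iota}).$$

For $m\le2$, $\varphi_j(x_m)=1$ at every level. For $m\ge3$, $\varphi_{3l+\iota}(x_m)=0$ once $l$ reaches the depth of $x_m$, since $\varphi_j$ vanishes beyond distance $3\delta_j$ from $x_1$. Every distinct triple includes an index $m\ge3$. By (14), $\mathcal S$ annihilates each product and fixes the constant term. ∎

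**Step 4: the priors.** For $0\le j\le3Q$, there is a polynomial $P_j$ such that

$$\int_0^1P_j\,\pi=\int_0^1\pi^{(j)}\quad\text{for every polynomial }\pi\text{ of degree at most }3Q.$$

This is the Riesz representation in a finite-dimensional space, and $P_0=1$. For $|y|\le1$, Taylor expansion gives

$$\int_0^1P_j(\lambda)e^{y\lambda}\,d\lambda=\{y^j+O(|y|^{3Q+1})\}\int_0^1e^{y\lambda}\,d\lambda.$$

For $t\ge1$, expand $\sum_{h=1}^{\min(t,Q)}D_i(z)^h/h!$ into monomials. Replace the $j$th power of each coordinate of $z$ by $P_j$ of the corresponding coordinate of $\lambda$. Call the result $\eta_{t,i}(\lambda)$. The coefficient bound in Step 3 gives $|\eta_{t,i}|\le1$ for large $n$. By independence,

$$\mathbb E[(1+\eta_{t,i})e^{z\cdot\lambda}]\doteq\mu\sum_{h=0}^{\min(t,Q)}\frac{D_i(z)^h}{h!},\qquad\mu:=\mathbb Ee^{z\cdot\lambda}=1+o(1).\tag{16}$$

*Null prior.* Use $c$, $\theta=\bar\theta$, $\tau=1/2$ and

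$$f=1+\sum_{t\ge1}\xi_{t,1}\cdots\xi_{t,t},$$

where

$$\xi_{t,1}=\sqrt\epsilon\,\beta\sum_i\pm\sqrt{1+\eta_{t,i}}\;\psi_i,\qquad\xi_{t,h}=\sqrt\epsilon\,\beta\sum_i\pm\psi_i\quad(h\ge2).$$

The series converges uniformly, and $|f-1|\lesssim\sqrt\epsilon$.

*Alternative prior.* Use the same $c$, and the same formula for $f$ with every $\eta_{t,i}$ replaced by zero. Let $\nu=\epsilon^2w\beta^2$. Let $\zeta_*=\sum_{i,i'}\omega_{i,i'}\psi_i\psi_{i'}$, which has covariance $R^2$. With $\delta'=(r\rho)^{1/(2s)}$, define

$$\tilde\theta=\bar\theta\,e^{\sqrt\nu\,\zeta_*-\nu/2},\qquad\sigma^2=w\rho+(\theta_0^2-\tilde\theta^2)(1-e^{-\nu}),$$

$$\theta=\tilde\theta+\sigma\sum_i\pm\psi(\cdot/\delta'-i),\qquad\tau^2=\tfrac14+w\rho+\theta_0^2(1-e^{-\nu}).$$

We check that these functions are admissible. The function $\tau$ is deterministic, and $\tau-1/2$ has $\gamma$-Hölder norm $o(1)$. As in Step 2, $\tilde\theta-\theta_0$ is $O(\rho)$ with $s$-Hölder norm $o(1)$. Thus $\sigma^2=w\rho(1+o(1))$ is positive.

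The $s$-Hölder constant of $\nu$ is $O(wH^{-s})=O(w/\rho)$. That of $\sigma^2$ is therefore $O(w)$, and that of $\sigma$ is $O(\sqrt{w/\rho})=o(1)$. Also $\sup\sigma\cdot(\delta')^{-s}=O(\epsilon^{3/2})$. Hence $\theta-\theta_0$ has $s$-Hölder norm $o(1)$.

After normalizing $f$, both priors are supported in $\mathcal P_4$. Their values of $\tau(x_0)$ differ by an amount of order

$$\epsilon^2w=r(\log n)^{-20}.\tag{17}$$

**Step 5: moment comparison.** Every latent variable affecting a point has its centre within $\ell/4$ of that point. We may therefore apply D.1 with $\ell_0=\ell$. Note that $n^3r^{d/s}\to0$. With probability tending to one, the positions have the following three properties.

- No two points are within $2\delta'$. The expected number of such pairs is $O(n^2\delta'^d)=O((n^3r^{d/s})^{1/2})$.
- No component has more than $\log n$ points. Counting spanning trees bounds the expected number of connected $k$-sets by $O(n(C/\log n)^{k-1})$.
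- No component has two close pairs. Counting spanning trees that contain both edges gives the bound $O(n^3\delta^{2d})=O(n^3r^{d/s})$.

On this event, the signs at scale $\delta'$ can be averaged separately at each point. Under the alternative this replaces $\theta$ by $\tilde\theta$, and it replaces $\tau^2-\theta^2$ by

$$\tau^2-\tilde\theta^2-\sigma^2=\tfrac14-\tilde\theta^2e^{-\nu}.$$

In (10) it therefore suffices to compare, for each configuration within a component,

$$\mu_0=\mathbb E_0\prod_m\big[f\,(c/c_0)^{a_m}(\bar\theta/\theta_0)^{b_m}\big](x_m),\qquad
\mu_1=\mathbb E_1\prod_m\big[f\,(c/c_0)^{a_m}(\tilde\theta/\theta_0)^{b_m}e^{-\binom{b_m}2\nu}\big](x_m),$$

where the subscripts denote the null and the alternative.

Given $\lambda$, the field $f$ has mean one and is independent of the variables $\omega$. Points that are not close use different signs. The calculation behind (13) shows that the factors involving $\nu$ in $\mu_1$ have expectation

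$$\doteq\exp\sum_{m<m'}b_mb_{m'}\sqrt{\nu(x_m)\nu(x_{m'})}\,R(x_m,x_{m'})^2.\tag{18}$$

If there is no close pair, it follows that $\mu_0\doteq\mu\doteq\mu_1$.

Otherwise let $\{x_1,x_2\}$ be the close pair, and put

$$\Gamma_i=\epsilon\beta(x_1)\beta(x_2)\psi_i(x_1)\psi_i(x_2),\qquad\Gamma=\sum_i\Gamma_i\le\epsilon.$$

The exponent in (18) is $\Gamma D$. Under the null,

$$\mathbb E_0[f(x_1)f(x_2)\mid\lambda]=1+\sum_{t\ge1}\Gamma^{t-1}\sum_i\Gamma_i(1+\eta_{t,i}).$$

Under the alternative this expectation is $1/(1-\Gamma)$. By (13), (16) and (18),

$$\mu_0\doteq\mu\Big\{1+\sum_{t\ge1}\Gamma^{t-1}\sum_i\Gamma_i\sum_{h=0}^{\min(t,Q)}\frac{D_i(z)^h}{h!}\Big\},\qquad\mu_1\doteq\mu\,\frac{e^{\Gamma D}}{1-\Gamma}.\tag{19}$$

For a good configuration, Lemma D.1 turns the expression in braces into

$$\frac1{1-\Gamma}\sum_{h=0}^Q\frac{(\Gamma D)^h}{h!},$$

so $\mu_0\doteq\mu_1$. The same conclusion holds if $\beta(x_1)=0$. In every remaining case, (15) and (19) give $|\mu_0-\mu_1|\lesssim wk^3$.

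**Step 6: the remaining components.** Any subset of a good component that contains the close pair is good. The constant $C$ in (10) does not depend on $Q$, and $C^{\log n}$ is a fixed power of $n$. For large $Q$, the errors hidden in $\doteq$ therefore contribute $o(1)$ to the Hellinger sum.

It remains to count the components that are not good and have $\beta(x_1)\ne0$. Such a component contains the close pair and at most three further points whose depths are at least positive integers $l_m$ with $\sum_ml_m=L+1$. There are $O(L^2)$ choices of these integers. A point of depth at least $l_m$ lies within $\delta_{3(l_m-1)}$ of $x_1$, so it contributes a factor $O(8^{-3dl_m})$ to the expected count.

By the maximality of $L$ in (12),

$$8^{-3dL}\lesssim(r/\rho^3)^{d/s}=r^{d/s}(n\log n)^3.$$

The expected number of these patterns is thus at most a constant times

$$nH^d\cdot n\delta^d\cdot L^2\,8^{-3dL}\lesssim n^5r^{d/\gamma+3d/(2s)}(\log n)^5=r^{-2}(\log n)^5,$$

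where the equality is the definition of $\kappa_3$. By (10) and (11), their contribution to the Hellinger sum is

$$O\big(w^2r^{-2}(\log n)^5\big)=O\big((\log n)^{-19}\big).$$

The two mixtures are asymptotically indistinguishable. The separation (17) gives $\mathcal R_n\gtrsim n^{-\kappa_3}(\log n)^{-20}$. ∎
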